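# A Sharp Diversion Threshold for Randomized Robust Price Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that prices several products against an uncertainty set of demand models can sometimes raise its worst-case profit by randomizing. The known structural conditions that rule this out require profit to be concave or quasiconcave in prices, which typically fails for nonlinear demand with more than one product. We show that the question is governed by a diversion index, which measures how much of the business lost through a price increase moves to the firm's other products. For log-concave demand, continuous price ranges and convex uncertainty sets, randomization never helps when the index is at most $1/3$, and it can help at every larger value. The threshold is $(1+\rho)/(3-\rho)$ for $\rho$-concave demand, and we also determine it for log-log demand. It does not depend on the number of products. The same threshold settles two further questions. Below it, projected gradient ascent converges geometrically to globally optimal prices; above it, even approximately optimal pricing is NP-hard. Competing multi-product firms are guaranteed a pure price equilibrium up to the threshold and no further, which gives a sharp multi-product version of the Caplin–Nalebuff theorem.

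## 1. Introduction

A firm that sells many products sets their prices using a demand model, and this model is estimated with error. In robust price optimization, the firm specifies a set of plausible models and maximizes its profit under the worst of them. Guan and Mišić (2023) showed that the firm may do much better by drawing its price vector at random. They report worst-case gains of up to 92% on instances calibrated to grocery data.

Randomized prices are costly to administer and may be unpopular with customers, so a firm should know when it needs them. Guan and Mišić prove that it does not when the objective is concave in prices, or quasiconcave in prices and quasiconvex in the uncertain parameters. For their semi-log and log-log models, they apply these results to a single product. They point out that the argument does not carry over to several products, because quasiconcavity is lost under addition, and they conclude that randomization should help in most realistic problems.

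This paper finds the boundary. What matters is *diversion*: when the firm raises one price, how much of the lost business does it recapture on its other products? We measure this by an index $\delta$ that is computed from demand and its first derivatives.

Two symmetric products with semi-log demand show where the boundary comes from. Recapture raises the optimal markups by the factor $1/(1-\delta)$. Raising one price while cutting the other moves each demand at $1+\delta$ times its own-price rate. Profit is locally convex along such a move exactly when the product of these factors exceeds 2, that is, when $\delta>1/3$. The firm then has two mirror-image optimal price vectors, and it can hedge by tossing a coin between them. We prove that nothing else can go wrong earlier, whatever the number of products, the pattern of substitutes and complements, or the shapes of the log-concave demand functions.

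Our contributions are the following.

1. **A sharp threshold for randomization.** For nonparametric demand classes that contain the semi-log, log-log, logit and probit models, we give an explicit $\delta^*$ such that randomization is useless for all problems with diversion at most $\delta$ if and only if $\delta\le\delta^*$ (Theorem 1). The value $1/3$ remains sharp for utility-maximizing customers with log-concave valuations (Proposition 2).

2. **A computational transition at the same point.** Below $\delta^*$, profit has a single stationary point, and projected gradient ascent finds it at a geometric rate from any start. Above $\delta^*$, the pricing problem has no polynomial-time approximation scheme unless P = NP (Theorem 2). This addresses the continuous-price problem raised by Guan and Mišić (2023, Section 5.7). For box constraints, it also gives a sharp worst-case answer to the question of Schaller and Boyd (2025) on when local methods find globally optimal log-log prices.

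3. **Equilibrium among multi-product firms.** Price competition has a pure Nash equilibrium whenever diversion *within* each firm is at most $\delta^*$. Effects between firms are unrestricted, and the bound cannot be raised (Theorem 3).

Section 2 discusses related work and Section 3 sets up the model. Sections 4, 5 and 6 present the three contributions, and Section 7 concludes. Complete proofs are in the electronic companion.

## 2. Literature review

Three lines of work bear on our results.

**Randomization in robust optimization.** Delage et al. (2019) study which risk attitudes can benefit from a random decision. Delage and Saif (2022) treat mixed-integer problems, and Wang et al. (2024) treat assortments. Our model and terminology follow Guan and Mišić (2023). Like their Theorem 2, our Theorem 1 rules out gains by exhibiting a saddle point. It does so without quasiconcavity, and it has a matching converse.

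**Multi-product price optimization.** Logit profit need not be quasiconcave in prices (Hanson and Martin 1996). Logit and nested logit pricing are nevertheless tractable through their special structure (Li and Huh 2011, Gallego and Wang 2014). Chen et al. (2026) show that concave demand with a diagonally dominant Jacobian gives concave revenue. This corresponds to the limit $\rho\to1$, where our threshold tends to one. Koh (2026) expresses a multi-product firm's local second-order condition through directional demand curvature, and gives bounds under symmetric demand derivatives. Our Lemma 1 is a calculation of the same kind.

Schaller and Boyd (2025) observe that local methods for log-log pricing appear to find global optima. They give an artificial instance with two local maxima and leave open what happens for realistic data. We know of no earlier sharp threshold for global optimality in the demand classes studied here.

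**Existence of price equilibrium.** Caplin and Nalebuff (1991) derive $\rho$-concave demand from the distribution of tastes, and deduce existence for single-product firms. Multi-product results include those for logit demand (Morrow and Skerlos 2010) and for demand with independence of irrelevant alternatives (Nocke and Schutz 2018). These need no bound on diversion but rely on a functional form. Aksoy-Pierson et al. (2013) treat mixed logit demand under bounds on market shares.

The step from second-order conditions at all stationary points to uniqueness, our Lemma 2, is known. Simsek et al. (2007) give a general index theorem of this type, and Morrow and Skerlos (2010) use the idea for logit pricing. We include an elementary proof.

## 3. Problem definition

### 3.1. Nominal price optimization problem

The firm sells $I$ products with unit costs $c_i\ge0$. It chooses $\mathbf p$ in the box $\mathcal P=\prod_i[\underline p_i,\bar p_i]$, where $c_i\le\underline p_i<\bar p_i$. We call $\underline p_i$ the *floor* of product $i$. Each demand function $d_i$ is twice continuously differentiable near $\mathcal P$, with $d_i>0$ and $D_i:=-\partial_id_i>0$. With margins $m_i=p_i-c_i$, profit is
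$$R(\mathbf p)=\sum_i R_i(\mathbf p),\qquad R_i=m_id_i .$$
Zero costs give the revenue objective of Guan and Mišić. A point $\mathbf p\in\mathcal P$ is *stationary* for a function $F$ if $\nabla F(\mathbf p)^\top(\mathbf q-\mathbf p)\le0$ for all $\mathbf q\in\mathcal P$.

We consider two kinds of demand class, and attach parameters $(\rho,\tau)$ to each.

1. *The class $\mathcal C(\rho)$, for $-1<\rho<1$.* Each $d_i$ is $\rho$-concave on $\mathcal P$: the function $d_i^\rho/\rho$ is concave, or $\log d_i$ is concave if $\rho=0$. We set $\tau=0$.

2. *The class $\mathcal L(\beta)$, for $\beta>1$.* Floors are positive, each $\log d_i$ is concave in the log prices, and the own-price elasticities $p_iD_i/d_i$ are at least $\beta$. We set $\rho=0$ and $\tau=1/\beta$.

The class $\mathcal C(0)$ contains the semi-log model $\log d_i=\alpha_i-\beta_ip_i+\sum_{j\ne i}\gamma_{ij}p_j$. It also contains the demand of unit-demand customers whose valuations have a log-concave density, subject to the regularity above. This follows from the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave. The class $\mathcal L(\beta)$ contains the log-log model $\log d_i=\alpha_i-\beta_i\log p_i+\sum_{j\ne i}\gamma_{ij}\log p_j$ with all $\beta_i\ge\beta$.

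### 3.2. Deterministic and randomized robust price optimization problems

Let demand depend on a parameter $\mathbf u$ in a nonempty compact convex set $\mathcal U\subset\mathbb R^M$. Throughout, $R(\mathbf p,\mathbf u)$ is continuous, and it is quasiconvex in $\mathbf u$. In the semi-log and log-log models it is convex in the coefficients. The deterministic and randomized robust values are
$$Z^*_{\rm DR}=\max_{\mathbf p\in\mathcal P}\min_{\mathbf u\in\mathcal U}R(\mathbf p,\mathbf u),\qquad Z^*_{\rm RR}=\max_{\pi}\min_{\mathbf u\in\mathcal U}\int R(\mathbf p,\mathbf u)\,d\pi(\mathbf p),$$
where $\pi$ ranges over distributions on $\mathcal P$. The problem is *randomization-proof* if the two values are equal, and *randomization-receptive* otherwise.

### 3.3. The diversion index and its threshold

Let $\eta_i=d_i/D_i$. This is the *stand-alone markup*: a manager who ignores the other products has first-order condition $m_i=\eta_i$. The *diversion index* at $\mathbf p$ is
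$$\delta(\mathbf p)=\max_j\ \max\Big\{\sum_{i\ne j}\frac{\eta_i|\partial_jd_i|}{d_j},\ \sum_{i\ne j}\frac{\eta_i|\partial_id_j|}{d_j}\Big\}.\tag{1}$$

The first sum adds the diversion ratios $|\partial_jd_i|/D_j$ out of product $j$, weighted by the relative markups $\eta_i/\eta_j$. The second measures the exposure of $j$ to the other prices. In the semi-log and log-log models it equals $\sum_{i\ne j}|\gamma_{ji}|/\beta_i$. The two sums resemble the clout and vulnerability of Kamakura and Russell (1989). They coincide when the demand Jacobian is symmetric.

**Definition 1.** Let $\delta\in[0,1)$. A model has *diversion at most $\delta$ at $\mathbf p$* if $\delta(\mathbf p)\le\delta$ and
$$m_j\le\eta_j(\mathbf p)/(1-\delta)\quad\text{for every $j$ with }p_j=\underline p_j.\tag{2}$$
It has *diversion at most $\delta$* if this holds at every $\mathbf p\in\mathcal P$.

Condition (2) only excludes floors that force a product to be overpriced. It is automatic when floors equal costs.

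Define
$$\kappa(\delta)=\frac{(1-\rho)(1+\delta)}{2(1-\delta)}+\frac{\tau}{2(1+\delta)}.\tag{3}$$
In every class, $\kappa$ is increasing on $[0,1)$ and $\kappa(0)<1$. The *threshold* $\delta^*$ is the solution of $\kappa(\delta)=1$:

| Demand class | Threshold $\delta^*$ |
|---|---|
| $\mathcal C(0)$: log-concave | $1/3$ |
| $\mathcal C(\rho)$: $\rho$-concave | $(1+\rho)/(3-\rho)$ |
| $\mathcal L(\beta)$, with $\tau=1/\beta$ | $\big(\tau-2+\sqrt{\tau^2-16\tau+16}\big)/6$ |

The last entry is about $0.229$ at $\beta=2$ and $0.269$ at $\beta=3$. It tends to $1/3$ as $\beta\to\infty$.

## 4. Benefits of randomization

### 4.1. The threshold theorem

**Theorem 1.** *Fix a demand class and $\delta\in[0,1)$.*

*(a) Suppose that $\delta\le\delta^*$ and that every model in $\mathcal U$ belongs to the class and has diversion at most $\delta$. Then $R$ has a saddle point on $\mathcal P\times\mathcal U$, and the problem is randomization-proof. If $\delta<\delta^*$, then each model has exactly one stationary price vector, and the only optimal distribution is a point mass.*

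*(b) If $\delta>\delta^*$, there is a randomization-receptive problem with two substitute products in which every model belongs to the class and has diversion at most $\delta$. For $\mathcal C(0)$ the models are semi-log, and for $\mathcal L(\beta)$ they are log-log. Only the market sizes are uncertain, and the uncertainty may be arbitrarily small.*

The proof of part (a), in Section EC.1.2, has three steps. At a stationary point, the first-order condition of the most overpriced product bounds every margin by $\eta_i/(1-\delta)$. Demand curvature then makes the point a strict local maximum when $\kappa(\delta)<1$. Finally, a function on a box whose stationary points are all of this kind has only one of them. The firm's best response to $\mathbf u$ is therefore continuous, and a fixed point gives the saddle point. Part (b) is proved in Section EC.2.2.

We add four remarks. First, part (a) does not come from quasiconcavity. Even $p_1e^{-p_1}+p_2e^{-p_2}$, which has no diversion, fails to be quasiconcave on a large box.

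Second, below the threshold, any gain from randomizing on a price ladder is a rounding effect. Suppose that every point of $\mathcal P$ is within distance $h$ of a finite set $\hat{\mathcal P}\subset\mathcal P$, and that each $R(\cdot,\mathbf u)$ is $\Lambda$-Lipschitz. Then
$$Z^*_{\rm RR}(\hat{\mathcal P})\le Z^*_{\rm RR}(\mathcal P)=Z^*_{\rm DR}(\mathcal P)\le Z^*_{\rm DR}(\hat{\mathcal P})+\Lambda h.$$

Third, the large semi-log gains reported by Guan and Mišić occur above the threshold. In their synthetic instances, the second sum in (1) has mean about $0.144(I-1)$, with $I\ge5$. In their orange juice estimates, the single term $\gamma_{41}/\beta_1$ is already $0.42$.

Fourth, part (a) for $\mathcal L(\beta)$ concerns positive costs. With zero costs and $\delta\le\delta^*$, condition (2) fails. This is consistent with their Proposition 1, by which log-log revenue is maximized at extreme prices.

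The gains above the threshold do not require unusual parameter values.

**Example 1.** Let $d_1=e^{u}p_1^{-3}p_2$ and $d_2=e^{-u}p_2^{-3}p_1$, with unit costs 1, $\mathcal P=[1.8,2.3]^2$ and $|u|\le1/4$. At $u=0$ and $\mathbf p=(2,2)$, the index is $1/3>0.269$.

Write $R_1,R_2$ for the profits at $u=0$. Their ratio stays within $e^{\pm1/2}$ on $\mathcal P$, so the worst-case profit of $\mathbf p$ is
$$2\sqrt{R_1R_2}=2\prod_{i=1,2}\sqrt{(p_i-1)/p_i^2}.$$
Hence $Z^*_{\rm DR}=1/2$, attained at $(2,2)$. A fair coin between $(1.8,2.3)$ and $(2.3,1.8)$ guarantees more than $0.507$. $\square$

### 4.2. A test at the least favorable model

When profit is convex in $\mathbf u$, the diversion bound is needed for only one model, and only at its stationary points. Call $\mathbf u^*$ *least favorable* if it minimizes $\max_{\mathbf p}R(\mathbf p,\mathbf u)$ over $\mathcal U$.

**Proposition 1.** *Suppose that $R$ is convex in $\mathbf u$, that a least favorable model $\mathbf u^*$ belongs to one of the classes, and that $\delta<\delta^*$. The problem is randomization-proof if this model satisfies either of the following conditions.*

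*(a) It has diversion at most $\delta$ at each of its stationary points.*

*(b) Floors equal costs, the demand Jacobian is symmetric with nonnegative off-diagonal entries, and at each stationary point*
$$\sum_{i\ne j}m_i\,\partial_jd_i\le\delta\,m_jD_j\quad\text{for all }j.\tag{4}$$

The proof is in Section EC.1.3. In (4), $m_jD_j$ is the margin lost on customers who leave product $j$ after a price increase, and the left side is the margin recovered on other products. In the setting of (b), with log-concave demand, randomization can pay only if some product has at least a third of its lost margin recovered.

This level is of practical size. Van Heerde et al. (2003) estimate that about a third of a promoted brand's additional unit sales come from other brands. Their measure differs from ours, but it suggests that retail categories may fall on either side.

### 4.3. Sharpness under further restrictions

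The constant $1/3$ is not an artifact of models that violate utility maximization, or of binding floors.

**Proposition 2.** *For every $\delta\in(1/3,1)$, there are randomization-receptive two-product problems, with $R$ convex in the uncertain parameter, of each of the following kinds.*

*(a) Every model is generated by unit-demand customers with a log-concave valuation density, and has diversion at most $\delta$.*

*(b) Demand is semi-log, costs and floors are zero, and a least favorable model has diversion at most $\delta$ at each stationary point.*

Both constructions are in Section EC.2.5.

## 5. Solution algorithm for a continuous price set

The constraint generation method of Guan and Mišić repeatedly solves the nominal problem $R^*=\max_{\mathbf p\in\mathcal P}R(\mathbf p)$. They have no exact method for this step under semi-log or log-log demand with continuous prices. Its complexity changes at $\delta^*$.

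Let $L>0$ be a Lipschitz constant of $\nabla R$ on $\mathcal P$, and let $\Delta$ be the diameter of $\mathcal P$, both in the Euclidean norm. Let $d_{\min}$ and $D_{\min}$ be the minima of $d_i(\mathbf p)$ and $D_i(\mathbf p)$ over $i$ and $\mathbf p$.

**Theorem 2.** *Fix a demand class and $\delta\in[0,1)$.*

*(a) Suppose that $\delta<\delta^*$ and that the model belongs to the class and has diversion at most $\delta$. With $\kappa=\kappa(\delta)$, put*
$$K=\max\Big\{\frac1{2(1-\delta)(1-\kappa)^2D_{\min}},\ \frac{\Delta}{(1-\kappa)d_{\min}},\ \frac{4R^*}{(1-\kappa)^2d_{\min}^2}\Big\}.$$
*From any $\mathbf p^0\in\mathcal P$, the iterates $\mathbf p^{k+1}=\operatorname{proj}_{\mathcal P}\big(\mathbf p^k+\nabla R(\mathbf p^k)/L\big)$ satisfy*
$$R^*-R(\mathbf p^k)\le R^*\exp\Big(-\frac{k}{1+8LK}\Big).$$

*(b) If $\delta>\delta^*$, there is $\varepsilon_0>0$ for which finding $\mathbf p$ with $R(\mathbf p)\ge(1-\varepsilon_0)R^*$ is NP-hard over models in the class with diversion at most $\delta$. This holds for substitutes, with each demand depending on five prices, and with $L$, $1/d_{\min}$, $1/D_{\min}$, $R^*/I$ and $\Delta^2/I$ bounded by constants. For $\mathcal C(0)$ the models are semi-log, and for $\mathcal L(\beta)$ they are log-log.*

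Under the bounds listed in (b), part (a) gives relative error $\varepsilon$ after $O(I\log(1/\varepsilon))$ iterations. The hardness is therefore caused by diversion and not by poor scaling. It applies to both robust problems, since $\mathcal U$ may be a singleton.

To prove (a), we show that a nearly stationary point is exactly stationary for a slightly tilted profit function, which still has only one stationary point. This yields a gradient dominance inequality in the sense of Polyak (1963); see Section EC.1.4. To prove (b), we use pairs of products with two competing optima as binary variables and couple them along a graph; see Section EC.2.3.

Example 1 also shows that local methods can fail at moderate values. Its diagonal $p_1=p_2$ separates two local maxima, whose values differ for small $u\ne0$. The own-price elasticity is 3, the cross-price elasticity is 1, and prices stay within 15% of a reference price with a 50% margin.

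## 6. Price competition among multi-product firms

Now partition the products among several firms. Each firm chooses its prices in a box to maximize its own profit, and demand is continuous in all prices. Fixing the rivals' prices leaves each firm with a model of the kind in Section 3.1, which we call a *residual model*. Its diversion index involves only that firm's products.

**Theorem 3.** *Fix a demand class and $\delta\in[0,1)$.*

*(a) If $\delta\le\delta^*$, and every residual model belongs to the class and has diversion at most $\delta$, then a pure Nash equilibrium exists.*

*(b) If $\delta>\delta^*$, there is a game between two firms, each with two products, whose residual models belong to the class and have diversion at most $\delta$, and which has no pure Nash equilibrium.*

Part (a) is proved together with Theorem 1(a), and part (b) in Section EC.2.4. A single-product firm has index zero. With floors at cost, part (a) thus recovers the conclusion of Caplin and Nalebuff (1991) for smooth positive demand and $\rho>-1$. For log-concave valuations, it extends that conclusion to any ownership structure with within-firm diversion at most $1/3$.

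## 7. Conclusions

One explicit level of diversion marks the limit of three guarantees in multi-product pricing: that randomization is unnecessary, that optimal prices can be computed efficiently, and that competition has a pure equilibrium. For log-concave demand this level is $1/3$.

The threshold is sharp for each class, but an individual problem above it may still be well behaved. Our examples near the threshold have small gains, and we have not determined how fast the largest possible gain grows with $\delta$. Our proofs also use the product structure of $\mathcal P$. Constraints that link several prices need a separate analysis.

---

# Electronic companion

## EC.1. Omitted proofs

### EC.1.1. Two lemmas

**Lemma 1.** *Consider a model in one of the classes that has diversion at most $\delta$ at $\mathbf p$. Let $\kappa=\kappa(\delta)$, and let $\xi\ge0$ satisfy $(1+\xi)\kappa\le1$. Suppose that the set $J_\xi=\{j:\partial_jR(\mathbf p)\ge-\xi d_j(\mathbf p)\}$ contains every product priced above its floor. Then every $\mathbf h$ supported on $J_\xi$ satisfies*
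$$\mathbf h^\top\nabla^2R(\mathbf p)\,\mathbf h\le-2(1-\delta)\big(1-(1+\xi)\kappa\big)\sum_jD_jh_j^2 .$$

*Proof.* All quantities are evaluated at $\mathbf p$.

*Step 1: margins.* Put $e_i=m_i/\eta_i\ge0$. We claim that
$$e_i\le\frac{1+\xi}{1-\delta}\quad\text{for all }i.\tag{EC.1}$$
Let $j$ maximize $e_j$. If $j$ is at its floor, the claim follows from (2). Otherwise $j\in J_\xi$, and the first sum in (1) gives
$$-\xi\le\frac{\partial_jR}{d_j}=1-e_j+\sum_{i\ne j}e_i\frac{\eta_i\partial_jd_i}{d_j}\le1-(1-\delta)e_j .$$

*Step 2: cross effects.* Write $\langle\mathbf a,\mathbf b\rangle_D=\sum_iD_ia_ib_i$, with norm $\|\cdot\|_D$. Put $y_i=D_i^{-1}\sum_{j\ne i}h_j\partial_jd_i$, so that $\nabla d_i^\top\mathbf h=-D_i(h_i-y_i)$. We apply Schur's test. By Cauchy–Schwarz and the second sum in (1),
$$D_iy_i^2\le\frac1{D_i}\Big(\sum_{j\ne i}\eta_j|\partial_jd_i|\Big)\Big(\sum_{j\ne i}|\partial_jd_i|\frac{h_j^2}{\eta_j}\Big)\le\delta\,\eta_i\sum_{j\ne i}|\partial_jd_i|\frac{h_j^2}{\eta_j}.$$
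Summing over $i$ and using the first sum in (1) gives
$$\|\mathbf y\|_D\le\delta\|\mathbf h\|_D.\tag{EC.2}$$

*Step 3: curvature.* In $\mathcal C(\rho)$ we have $\nabla^2d_i\preceq(1-\rho)\nabla d_i\nabla d_i^\top/d_i$. In $\mathcal L(\beta)$, concavity in the log prices gives
$$\nabla^2d_i\preceq\nabla d_i\nabla d_i^\top/d_i-\operatorname{diag}_j(\partial_jd_i/p_j).$$
Since $\mathbf h^\top\nabla^2R\,\mathbf h=2\sum_ih_i\nabla d_i^\top\mathbf h+\sum_im_i\mathbf h^\top\nabla^2d_i\mathbf h$, we obtain
$$\mathbf h^\top\nabla^2R\,\mathbf h\le-2\langle\mathbf h,\mathbf h-\mathbf y\rangle_D+(1-\rho)\sum_ie_iD_i(h_i-y_i)^2+E.$$
Here $E=0$ in $\mathcal C(\rho)$. In $\mathcal L(\beta)$,
$$E=-\sum_j\frac{h_j^2}{p_j}\sum_im_i\partial_jd_i=\sum_j\frac{h_j^2}{p_j}(d_j-\partial_jR)\le(1+\xi)\tau\|\mathbf h\|_D^2,$$
because $\mathbf h$ is supported on $J_\xi$ and $d_j/p_j\le\tau D_j$.

Let $A=(1+\xi)(1-\rho)/(1-\delta)$. By (EC.1) and (EC.2),
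$$\begin{aligned}\mathbf h^\top\nabla^2R\,\mathbf h&\le\big(A-2+(1+\xi)\tau\big)\|\mathbf h\|_D^2+2(1-A)\langle\mathbf h,\mathbf y\rangle_D+A\|\mathbf y\|_D^2\\&\le\big(A-2+(1+\xi)\tau+2|1-A|\delta+A\delta^2\big)\|\mathbf h\|_D^2\\&=\max_{\lambda\in\{1-\delta,\,1+\delta\}}\Big\{-2\lambda\big(1-(1+\xi)\chi(\lambda)\big)\Big\}\|\mathbf h\|_D^2,\end{aligned}$$
where $\chi(\lambda)=\frac{(1-\rho)\lambda}{2(1-\delta)}+\frac\tau{2\lambda}$. Now $\chi(1+\delta)=\kappa$. Moreover,
$$\chi(1+\delta)-\chi(1-\delta)=\frac{\delta}{1-\delta}\Big(1-\rho-\frac{\tau}{1+\delta}\Big)\ge0,$$
since $\tau\le1-\rho$ in every class. The bound follows. $\square$

**Lemma 2.** *Let $F$ be twice continuously differentiable near $\mathcal P$. Suppose that at every stationary point $\mathbf p$, we have $\mathbf h^\top\nabla^2F(\mathbf p)\mathbf h<0$ for all nonzero $\mathbf h$ supported on $\{j:\partial_jF(\mathbf p)=0\}$. Then $F$ has exactly one stationary point, which is its unique maximizer.*

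*Proof.* Let $\mathbf p$ be stationary and let $J=\{j:\partial_jF(\mathbf p)=0\}$. For $j\notin J$, the coordinate $p_j$ is at an endpoint and $\partial_jF$ points outward. Choose a box neighborhood $B$ of $\mathbf p$ in $\mathcal P$ on which these derivatives keep their signs and the $J\times J$ block of the Hessian stays negative definite. Let $B'=\{\mathbf q\in B:q_j=p_j\text{ for }j\notin J\}$.

A point of $B\setminus B'$ is not stationary, and resetting its coordinates outside $J$ to those of $\mathbf p$ strictly increases $F$. On $B'$, the function $F$ is strictly concave with maximizer $\mathbf p$. Thus $\mathbf p$ is the only stationary point in $B$ and the strict maximizer over $B$. The stationary set is closed and discrete, hence finite.

Let $L_F>0$ be a Lipschitz constant of $\nabla F$, and let $T(\mathbf q)=\operatorname{proj}_{\mathcal P}(\mathbf q+\nabla F(\mathbf q)/L_F)$. This map is 2-Lipschitz, and its fixed points are the stationary points. The standard ascent inequality gives
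$$F(T\mathbf q)\ge F(\mathbf q)+\tfrac{L_F}2\|T\mathbf q-\mathbf q\|^2.\tag{EC.3}$$
Along any orbit, the steps therefore tend to zero and all limit points are stationary. There are finitely many stationary points, so every orbit converges.

For $\mathbf p$ and $B$ as above, choose $r>0$ so that $B$ contains all points of $\mathcal P$ within distance $2r$ of $\mathbf p$. Choose $v<F(\mathbf p)$ that bounds $F$ from above on $\{\mathbf q\in\mathcal P:r\le\|\mathbf q-\mathbf p\|\le2r\}$. The relatively open set
$$N=\{\mathbf q\in\mathcal P:\|\mathbf q-\mathbf p\|<r,\ F(\mathbf q)>v\}$$
contains $\mathbf p$ and satisfies $T(N)\subset N$. Hence the set of points whose orbits converge to $\mathbf p$ is $\bigcup_kT^{-k}(N)$, which is open. These sets partition the connected set $\mathcal P$, so there is only one. Every maximizer is stationary, which completes the proof. $\square$

### EC.1.2. Proofs of Theorem 1(a) and Theorem 3(a)

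For a model with diversion at most $\delta\le\delta^*$, put
$$F_\varepsilon(\mathbf p)=R(\mathbf p)-\tfrac\varepsilon2\|\mathbf p-\underline{\mathbf p}\|^2,\qquad\varepsilon\ge0.$$
Then $\partial_jR\ge\partial_jF_\varepsilon$ on $\mathcal P$. At a stationary point of $F_\varepsilon$, the set $J_0$ of Lemma 1 therefore contains every product above its floor and every product with $\partial_jF_\varepsilon=0$. By Lemmas 1 and 2, $F_\varepsilon$ has a unique stationary point for each $\varepsilon>0$. When $\delta<\delta^*$, the same holds for $\varepsilon=0$.

*The robust problem.* For $\varepsilon>0$, let $\mathbf p_\varepsilon(\mathbf u)$ be the maximizer of $F_\varepsilon$ under model $\mathbf u$. It is continuous by Berge's theorem. The correspondence
$$\mathbf u\mapsto\arg\min_{\mathbf u'\in\mathcal U}R(\mathbf p_\varepsilon(\mathbf u),\mathbf u')$$
has a closed graph, and its values are nonempty and convex by quasiconvexity. Kakutani's theorem gives a fixed point $\mathbf u_\varepsilon$. With $\mathbf p_\varepsilon=\mathbf p_\varepsilon(\mathbf u_\varepsilon)$,
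$$R(\mathbf p,\mathbf u_\varepsilon)-\varepsilon\Delta^2/2\le R(\mathbf p_\varepsilon,\mathbf u_\varepsilon)\le R(\mathbf p_\varepsilon,\mathbf u)\quad\text{for all }\mathbf p,\mathbf u .$$
Any limit point $(\mathbf p^*,\mathbf u^*)$ as $\varepsilon\to0$ is a saddle point. Consequently,
$$Z^*_{\rm RR}\le\max_{\mathbf p}R(\mathbf p,\mathbf u^*)=\min_{\mathbf u}R(\mathbf p^*,\mathbf u)\le Z^*_{\rm DR}\le Z^*_{\rm RR}.$$
An optimal distribution must be supported on the maximizers of $R(\cdot,\mathbf u^*)$. When $\delta<\delta^*$, there is only one such maximizer.

*The game.* Subtract the same penalty, in its own prices, from each firm's profit. Best responses are then unique and continuous, so Brouwer's theorem gives a pure equilibrium. Any limit point of these equilibria as $\varepsilon\to0$ is an equilibrium of the original game. $\square$

### EC.1.3. Proof of Proposition 1

We first show that $R(\cdot,\mathbf u^*)$ has a unique maximizer $\mathbf p^*$. Under (a), this follows from Lemmas 1 and 2 with $\xi=0$.

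Under (b), a product priced at cost has $\partial_jR\ge d_j>0$. At a stationary point, all margins are therefore positive and $\nabla R\ge0$. By (4),
$$0\le\partial_jR/d_j\le1-(1-\delta)e_j,$$
which is (EC.1) with $\xi=0$. Step 2 of Lemma 1 works with the weights $m_j$ in place of $\eta_j$, because symmetry and (4) bound both sums. This gives (EC.2). Step 3 and Lemma 2 then apply unchanged.

Let $V^*=R(\mathbf p^*,\mathbf u^*)$ and fix $\mathbf u\in\mathcal U$. For $t\in(0,1]$, let $\mathbf p_t$ maximize profit under $\mathbf u_t=(1-t)\mathbf u^*+t\mathbf u$. Since $\mathbf u^*$ is least favorable and $R$ is convex in $\mathbf u$,
$$V^*\le R(\mathbf p_t,\mathbf u_t)\le(1-t)V^*+tR(\mathbf p_t,\mathbf u).$$
Thus $R(\mathbf p_t,\mathbf u)\ge V^*$. Uniqueness gives $\mathbf p_t\to\mathbf p^*$ as $t\to0$, so $R(\mathbf p^*,\mathbf u)\ge V^*$. Hence $(\mathbf p^*,\mathbf u^*)$ is a saddle point. $\square$

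### EC.1.4. Proof of Theorem 2(a)

Put
$$\xi=1-\kappa,\qquad g_0=\xi d_{\min}/2,\qquad\mu=\min\{(1-\delta)\xi^2D_{\min},\ g_0/\Delta\}.$$
Then $1-(1+\xi)\kappa=\xi^2$ and $K=\max\{1/(2\mu),\,R^*/g_0^2\}$.

Let $\mathbf p$ and $\mathbf q$ be consecutive iterates, and put $\mathbf n=\nabla R(\mathbf p)-L(\mathbf q-\mathbf p)$. The projection property says that $\mathbf n^\top(\mathbf x-\mathbf q)\le0$ for all $\mathbf x\in\mathcal P$. The vector $\mathbf g=\nabla R(\mathbf q)-\mathbf n$ satisfies $\|\mathbf g\|\le2L\|\mathbf q-\mathbf p\|$. By (EC.3),
$$R(\mathbf q)-R(\mathbf p)\ge\|\mathbf g\|^2/(8L).\tag{EC.4}$$

We claim that $R^*-R(\mathbf q)\le K\|\mathbf g\|^2$. If $\|\mathbf g\|>g_0$, this holds because $R\ge0$. Otherwise, consider
$$F(\mathbf x)=R(\mathbf x)-\mathbf g^\top(\mathbf x-\mathbf q)+\tfrac\mu2\|\mathbf x-\mathbf q\|^2 .$$
On $\mathcal P$ we have $\partial_jR\ge\partial_jF-2g_0\ge\partial_jF-\xi d_j$. So Lemma 1 applies at every stationary point of $F$. For nonzero $\mathbf h$ supported where $\partial_jF=0$, it gives
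$$\mathbf h^\top\nabla^2F\,\mathbf h\le\big(\mu-2(1-\delta)\xi^2D_{\min}\big)\|\mathbf h\|^2<0.$$
The point $\mathbf q$ is stationary for $F$, since $\nabla F(\mathbf q)=\mathbf n$. By Lemma 2, it maximizes $F$. Thus, for every $\mathbf x\in\mathcal P$,
$$R(\mathbf x)-R(\mathbf q)\le\mathbf g^\top(\mathbf x-\mathbf q)-\tfrac\mu2\|\mathbf x-\mathbf q\|^2\le\|\mathbf g\|^2/(2\mu).$$
This proves the claim. Combining it with (EC.4) gives
$$R^*-R(\mathbf q)\le\frac{8LK}{1+8LK}\big(R^*-R(\mathbf p)\big),$$
and iterating completes the proof. $\square$

## EC.2. Accompanying examples above the threshold

### EC.2.1. A family of instances

Fix a class and $\delta\in(\delta^*,1)$. Choose $\gamma\in(\delta^*,\delta)$ with
$$\tau<(1+\rho)(1-\gamma).$$
This is automatic in $\mathcal C(\rho)$. In $\mathcal L(\beta)$ it holds for $\gamma$ close to $\delta^*$, because $\kappa(\delta^*)=1$ gives $\tau=1-\delta^*-4(\delta^*)^2/(1-\delta^*)$. Put $m_0=1/(1-\gamma)$.

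Let $\Gamma$ be a symmetric nonnegative $I\times I$ matrix with zero diagonal and all row sums equal to $\gamma$. We parametrize prices by $\mathbf x\in[-r,r]^I$:

- in $\mathcal C(\rho)$, let $p_i=m_0+x_i$ and $c_i=0$;
- in $\mathcal L(\beta)$, let $p_i=\beta e^{x_i/\beta}$ and $c_i=\beta-m_0>0$.

Let $\mathbf z=-(\mathrm{Id}-\Gamma)\mathbf x$. Define $d_i=(1+\rho z_i)^{1/\rho}$, read as $e^{z_i}$ when $\rho=0$. For small $r$, this model belongs to the class and has substitute products. It is semi-log in $\mathcal C(0)$ and log-log in $\mathcal L(\beta)$.

In what follows, the constants in $O(\cdot)$ depend only on the class and on $\gamma$. Since $|z_i|\le2r$, we have
$$d_i,\ D_i,\ \eta_i=1+O(r),\qquad\partial_jd_i=\Gamma_{ij}(1+O(r))\ \ (j\ne i),\qquad m_i=m_0+O(r).$$
Hence $\delta(\mathbf p)=\gamma+O(r)$. For all small $r$, uniformly in $I$ and $\Gamma$, both inequalities of Definition 1 hold strictly.

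Next expand
$$m_i=m_0+x_i+\tfrac\tau2x_i^2+O(r^3),\qquad d_i=1+z_i+\tfrac{1-\rho}2z_i^2+O(r^3).$$
The linear terms of $R$ cancel, because $\sum_iz_i=-(1-\gamma)\sum_ix_i$. This leaves
$$R=Im_0+\mathbf x^\top\psi(\mathrm{Id}-\Gamma)\,\mathbf x+O(Ir^3),\qquad\psi(\lambda)=\frac{(1-\rho)\lambda^2}{2(1-\gamma)}-\lambda+\frac\tau2.\tag{EC.5}$$
By the choice of $\gamma$,
$$\psi(1-\gamma)=\frac{\tau-(1+\rho)(1-\gamma)}2<0,\qquad\psi(1+\gamma)=(1+\gamma)\big(\kappa(\gamma)-1\big)>0.\tag{EC.6}$$

Call the instance with $I=2$ the *basic pair*. It is symmetric in its two products. For small $r$, it has two further properties.

**(P1)** No maximizer of $R$ has $x_1=x_2$. Indeed, (EC.5) and (EC.6) give $R\le2m_0+O(r^3)$ on the diagonal, whereas $R=2m_0+2\psi(1+\gamma)r^2+O(r^3)$ at $(r,-r)$.

**(P2)** The difference $R_1-R_2$ has the sign of $x_2-x_1$. Indeed, it vanishes on the diagonal, and its derivative at the origin in the direction $(1,-1)$ is $-4\gamma/(1-\gamma)<0$.

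### EC.2.2. Proof of Theorem 1(b)

For two products, write $\mathbf p^\circ=(p_2,p_1)$.

**Lemma 3.** *Let $\mathcal P$ be invariant under $\mathbf p\mapsto\mathbf p^\circ$, and let $\mathcal U=[-\theta,\theta]$ with $\theta>0$. Suppose that $R$ is convex and differentiable in $u$, and that $R(\mathbf p^\circ,u)=R(\mathbf p,-u)$. If $\partial_uR(\mathbf p,0)\ne0$ at every maximizer $\mathbf p$ of $R(\cdot,0)$, then the problem is randomization-receptive.*

*Proof.* Let $\mathbf p$ maximize $R(\cdot,0)$, with value $V$. Under $u$, a fair coin between $\mathbf p$ and $\mathbf p^\circ$ earns $\frac12[R(\mathbf p,u)+R(\mathbf p,-u)]\ge V$. Thus $Z^*_{\rm RR}\ge V$.

A price vector that does not maximize $R(\cdot,0)$ earns less than $V$ at $u=0$. One that does earns less than $V$ at some small $u\ne0$. Since $Z^*_{\rm DR}$ is attained, $Z^*_{\rm DR}<V$. $\square$

Multiply the two demands of the basic pair by $e^u$ and $e^{-u}$. This preserves the class and the markups $\eta_i$, and it multiplies the index by at most $e^{2\theta}$. For every sufficiently small $\theta$, all models therefore have diversion at most $\delta$. We have $\partial_uR(\mathbf p,0)=R_1-R_2$, which is nonzero at the maximizers by (P1) and (P2). Lemma 3 applies. $\square$

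### EC.2.3. Proof of Theorem 2(b)

We use the following known fact. For some constant $\omega>0$, it is NP-hard to estimate the maximum cut size $\mathrm{MC}$ of a 3-regular graph on $n$ vertices within additive error $\omega n$ (Berman and Karpinski 1999; see also Alimonti and Kann 2000).

Given such a graph, let $W$ be its adjacency matrix divided by 3. Create products $(v,1)$ and $(v,2)$ for each vertex $v$. For a small $\varepsilon>0$, let $\Gamma$ have entry $\gamma-\varepsilon$ between the two products of a vertex. Let it have entry $\varepsilon/3$ between $(v,k)$ and $(v',k)$, for each edge $vv'$ and $k=1,2$. All other entries are zero. Each demand then depends on five prices, and the size bounds in the theorem follow from Section EC.2.1 and this sparsity.

Write $x_{v,1}=s_v+t_v$ and $x_{v,2}=s_v-t_v$. The box becomes $|s_v|+|t_v|\le r$. With $b=1+\gamma-\varepsilon$, the quadratic form in (EC.5) equals
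$$2\,\mathbf s^\top\psi\big((1-\gamma+\varepsilon)\mathrm{Id}-\varepsilon W\big)\mathbf s+2\,\mathbf t^\top\psi\big(b\,\mathrm{Id}-\varepsilon W\big)\mathbf t .$$
Since $\|W\|\le1$, (EC.6) shows that for small $\varepsilon$ the first matrix is negative definite and the second is positive definite. The form is therefore maximized at $\mathbf s=0$ and $\mathbf t=r\boldsymbol\sigma$, for some $\boldsymbol\sigma\in\{\pm1\}^n$.

In operator norm, $\psi(b\,\mathrm{Id}-\varepsilon W)=\psi(b)\mathrm{Id}-\varepsilon\psi'(b)W+O(\varepsilon^2)$. Also, $\boldsymbol\sigma^\top W\boldsymbol\sigma=n-\frac43\operatorname{cut}(\boldsymbol\sigma)$. Hence
$$R^*=2nm_0+2nr^2\big(\psi(b)-\varepsilon\psi'(b)\big)+\tfrac83\,\varepsilon r^2\psi'(b)\,\mathrm{MC}+O\big(n\varepsilon^2r^2+nr^3\big).$$
Convexity of $\psi$ and (EC.6) give $\psi'(1+\gamma)>0$. So $\psi'(b)$ is bounded away from zero for small $\varepsilon$.

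Suppose that we find $\mathbf p$ with $R(\mathbf p)\ge(1-\varepsilon_0)R^*$. Evaluating $R(\mathbf p)$ to accuracy $\varepsilon_0n$ determines $R^*$ within $O(\varepsilon_0n)$. It therefore determines $\mathrm{MC}$ within
$$O\Big(\varepsilon+\frac r\varepsilon+\frac{\varepsilon_0}{\varepsilon r^2}\Big)\,n .$$
Choose $\varepsilon$, then $r$, then $\varepsilon_0$ so that this is less than $\omega n/2$. All numerical data come from a finite list of constants that does not depend on the graph, and fixed precision suffices. The reduction thus runs in polynomial time. $\square$

### EC.2.4. Proof of Theorem 3(b)

Consider maximizing $w_1R_1+w_2R_2$ in the basic pair, where the weights are positive with mean $\bar w$. We claim that every maximizer satisfies
$$x_1\ne x_2\quad\text{and}\quad(w_1-w_2)(x_2-x_1)\ge0.\tag{EC.7}$$
By (P1), diagonal points earn less than $\bar wR^*$. A maximizer of $R$ and its mirror image earn $\bar wR^*$ on average. This proves the first assertion. Exchanging the two prices lowers the weighted objective by $(w_1-w_2)(R_1-R_2)$, so the second follows from (P2).

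Give products 1 and 2 to one firm and products 3 and 4 to another, each firm holding a copy of the basic pair. Multiply $d_1,d_2,d_3,d_4$ by $e^{\varepsilon x_3},e^{\varepsilon x_4},e^{\varepsilon x_2},e^{\varepsilon x_1}$, respectively. For small $\varepsilon>0$, all residual models belong to the class and have diversion at most $\delta$.

In a pure equilibrium, (EC.7) would give $x_1\ne x_2$ and $x_3\ne x_4$. For the first firm it would give $(x_3-x_4)(x_2-x_1)>0$, and for the second $(x_2-x_1)(x_4-x_3)>0$. These inequalities contradict each other. $\square$

### EC.2.5. Proof of Proposition 2

*Part (a).* Costs are zero. Fix $y\in(1/2,1)$ with $\gamma:=y/(2-y)<\delta$. Let $\sigma$ be large, and put
$$S=1+\sigma,\qquad q_0=\frac{\log(1/y)}{1-1/S},\qquad m=\frac{S-y}{1-y},\qquad a=m-q_0 .$$
Customers have types $(w,b)$, with mass density $e^{-w+ub}$ on the cone $|b|\le\sigma w$, where $|u|\le\theta<1/\sigma$. Their valuations are $a+w+b$ and $a+w-b$. The density is log-concave. Profit is convex in $u$ and has the symmetry required by Lemma 3.

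Write $p_1=a+q+s$ and $p_2=a+q-s$, with $|s|<q$. A customer buys product 1 when $\max\{s,\,q+s-w\}\le b\le\sigma w$. Demand is therefore smooth in $(q,s,u)$. At $u=0$,
$$d_1=\int_{(q+s)/S}^\infty(Sw-q-s)e^{-w}dw-\int_q^\infty(w-q)e^{-w}dw=Se^{-(q+s)/S}-e^{-q},$$
and $d_2$ is obtained by replacing $s$ with $-s$. At $(q,s)=(q_0,0)$,
$$d_i=e^{-q_0/S}(S-y),\qquad D_i=e^{-q_0/S}(1-y/2),\qquad\partial_2d_1=\partial_1d_2=e^{-q_0/S}\,y/2 .$$
At this point $\nabla R=0$, the index is $\gamma$, and $m_i/\eta_i=1/(1-\gamma)$. Take $\mathcal P$ to be a small square centered there, and take $\theta$ small. Then every model has diversion at most $\delta$.

At $u=0$, profit along the diagonal is log-concave, so the center maximizes it on the diagonal. At the center,
$$\partial_s^2R=2e^{-q_0/S}(m/S-2).$$
This is positive for large $\sigma$, since $m/S\to1/(1-y)>2$. Thus no maximizer of $R(\cdot,0)$ lies on the diagonal.

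It remains to examine $\Phi=\partial_uR|_{u=0}$. We have $\Phi=p_1B(q,s)-p_2B(q,-s)$, where
$$B(q,s)=\frac12\int_{(q+s)/S}^\infty\big[\sigma^2w^2-\max\{s,\,q+s-w\}^2\big]e^{-w}dw .$$
The function $\Phi$ vanishes on the diagonal, and $\partial_s\Phi=2(B+m\,\partial_sB)$ at the center. There,
$$B\ge\frac{\sigma^2}2\int_{q_0}^\infty w^2e^{-w}dw,\qquad\partial_sB\ge-q_0^2/2 .$$
As $\sigma\to\infty$, $q_0$ stays bounded and $m=O(\sigma)$. So $\partial_s\Phi>0$ at the center for large $\sigma$. Fix such a $\sigma$ and take the square small enough. Then $\Phi\ne0$ off the diagonal, and Lemma 3 applies.

*Part (b).* Choose $\gamma$ with $1/3<\gamma<\min\{\delta,2/5\}$. Use the semi-log basic pair with this $\gamma$ on $\mathcal P_r=[0,m_0+r]^2$, with the uncertainty of Section EC.2.2. The optimal profit is even and convex in $u$, so $u=0$ is least favorable. We work at $u=0$.

First let $r=0$. Suppose that $p_1\le p_2$ and $p_1<m_0$, and put $w=p_2-p_1$. Then
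$$\frac{\partial_1R}{d_1}=1-p_2+w+\gamma p_2e^{-(1+\gamma)w}\ge\big[1-(1-\gamma)p_2\big]+w\big[1-\gamma(1+\gamma)p_2\big]>0,$$
because $p_2\le m_0$ and $\gamma(1+\gamma)m_0<1$. By symmetry, $(m_0,m_0)$ is the only stationary point on $\mathcal P_0$.

As $r\to0$, limits of stationary points on $\mathcal P_r$ are stationary on $\mathcal P_0$. For small $r>0$, all stationary points are therefore close to $(m_0,m_0)$, and they have diversion at most $\delta$.

The point $(m_0,m_0)$ maximizes $R$ on the diagonal. It is interior to $\mathcal P_r$, and it is not a local maximum because $\psi(1+\gamma)>0$. All maximizers are thus off the diagonal and close to $(m_0,m_0)$, where (P2) gives $R_1\ne R_2$. Lemma 3 applies. $\square$
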